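# Semi-implicit high-index saddle dynamics with truncated GMRES: stiffness-independent local convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-implicit scheme of high-index saddle dynamics when each linear system receives only a few GMRES iterations, started from its previous solution. We consider a nondegenerate saddle point with simple negative eigenvalues, a Lipschitz Hessian and a symmetric implicit part $\mathcal L$. The scheme is proved to converge locally for any positive numbers of inner iterations, including one. The step size condition is sharp even for exact solves. Neither this condition nor the convergence radius, measured in the graph norm of $\mathcal L$, depends on $\|\mathcal L\|$, on the dimension or on the numbers of iterations. For a fixed step size, $m$ iterations give the convergence factor $1-c\min\{1,m^2/\Lambda\}$ with $\Lambda=1+\|\mathcal L\|$, and this order is attained. For quadratic energies treated fully implicitly, with exact directions, we find the worst-case factor exactly for every step size: it is the larger of the backward Euler factor and the degree-$m$ Chebyshev factor.

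## 1. Introduction

Saddle points of an energy describe its transition states and excited states. High-index saddle dynamics (HiSD), introduced by Yin, Zhang and Zhang [2], finds saddle points of a prescribed Morse index $k$ by evolving a position together with $k$ directions. For discretized partial differential equations the dynamics is stiff, and explicit schemes need very small steps.

Luo, Zhang, Zhang, Zhang and Zheng [1] therefore studied a semi-implicit scheme, which requires $k+1$ generally nonsymmetric linear solves per step. They proved first-order accuracy for exact solves. They also proved fast convergence of GMRES under a condition that includes $\tau\beta\|\mathcal L\|<1$, where $\tau$ is the step size, $\beta$ a relaxation parameter and $\mathcal L$ the implicit part of the force. This is a restriction of the same order as the explicit stability limit, whereas their experiments use $\tau=0.4$ against an explicit limit of about $0.012$. At such steps a few GMRES iterations may barely reduce the residual. This raises a question: *how much of each linear solve is needed to keep the large step size?*

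Earlier analyses do not answer it. The estimates in [3, 4] concern finite time intervals and small steps. The local convergence results in [5, 6, 7] rely on an eigensolver that supplies the directions exactly or to a prescribed accuracy, and [8] treats stiffness by a preconditioner. Outside saddle search, the closest work is that of Botchev, Sleijpen and van der Vorst [9]. They regard an implicit scheme with a few minimal residual iterations as an explicit scheme and control its step size for stability.

We show that, near a saddle point satisfying Assumption A below, one iteration per system is enough. Put $\Lambda=1+\|\mathcal L\|$.

* Theorem 6 gives local convergence of the fully coupled scheme for arbitrary iteration counts. The step size condition and the radius are independent of $\Lambda$, and Section 6.1 shows that exact solves do not admit a better condition in terms of the same data.
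* Corollary 7 shows that $O(\sqrt\Lambda\,\log(1/\delta))$ matrix–vector products reduce the error by a factor $\delta$. The work on the directions is included.
* Theorem 8 gives the exact worst-case rate for quadratic energies with exact directions. It shows that the rate in Theorem 6 has the right order.

The truncated scheme is not a small perturbation of the exact one. Nor can it be linearized at the saddle point, since a GMRES iterate depends nonlinearly on the right-hand side. We use instead a sign property and an angle property of GMRES iterates. Together they bound the length of each increment by the decrease of a fixed norm, which allows us to absorb the coupling between the $k+1$ systems.

Section 2 describes the scheme and proves the GMRES estimates. Section 3 follows the residuals through one step, and Section 4 proves convergence. Section 5 treats quadratic energies, Section 6 gives examples, and Section 7 contains concluding remarks.

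## 2. HiSD and truncated semi-implicit scheme

For $E\in C^2(\mathbb R^N)$ put $F=-\nabla E$ and $J=-\nabla^2E$. For $1\le k<N$ and $\beta,\gamma>0$, HiSD is the system
$$
\dot x=\beta R_kF(x),\qquad \dot v_i=\gamma\,(R_{i-1}-v_iv_i^\top)J(x)v_i\quad(1\le i\le k),\qquad R_i:=I-2\sum_{j=1}^{i}v_jv_j^\top .
$$
We split $F(x)=\mathcal Lx+\mathcal N(x)$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|w\|_{\mathcal L}:=\|w\|+\|\mathcal Lw\|$ is the graph norm. At a critical point $x_*$ we write
$$
A=-\mathcal L,\qquad B=-\mathcal N'(x_*),\qquad \mathcal H=A+B=\nabla^2E(x_*).
$$
Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathcal H$, with orthonormal eigenvectors $u_1,\dots,u_N$.

**Assumption A.** There are constants $a_-,b_-,b_+,M\ge0$ and $\mu>0$ with the following properties.

(i) $A$ is symmetric, $A\succeq-a_-I$, and $-b_-I\preceq B\preceq b_+I$.

(ii) $\lambda_k\le-\mu$, $\lambda_{k+1}\ge\mu$, and $\lambda_{i+1}-\lambda_i\ge\mu$ for $1\le i<k$.

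(iii) If $\|x-x_*\|_{\mathcal L}\le1$ and $\|y-x_*\|_{\mathcal L}\le1$, then for all $w$
$$
\|(J(x)-J(y))w\|\le M\min\{\|x-y\|\,\|w\|_{\mathcal L},\ \|x-y\|_{\mathcal L}\,\|w\|\}.
$$

**Remark 1.** No upper bound is imposed on $A$. Condition (iii) follows from the Lipschitz condition on $J$ in [1]. The weaker form used here holds uniformly in the mesh size for the Allen–Cahn equation (Section 6.2).

Our step size condition is
$$
\theta:=1-\tau\max\Big\{\beta b_-,\ \ \beta\,\frac{b_++\min\{a_-,b_+\}}2,\ \ \gamma|\lambda_1|\Big\}>0. \tag{2.1}
$$
In Sections 3 and 4, $Q$, $c$ and the constants in $O(\cdot)$ are positive and may change from line to line. They depend only on $k,\mu,M,a_-,b_\pm,\tau\beta,\tau\gamma$ and $\theta$. In particular, they do not depend on $N$, $\Lambda$ or the iteration counts. Arithmetic and matrix–vector products are assumed exact.

### 2.1. Truncated scheme

Let $R_{i,n}=I-2\sum_{j\le i}v_{j,n}v_{j,n}^\top$. The scheme of [1] starts from $x_0$ and orthonormal vectors $v_{i,0}$, and solves
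$$
\begin{aligned}
(I-\tau\beta R_{k,n-1}\mathcal L)\,x_n&=x_{n-1}+\tau\beta R_{k,n-1}\mathcal N(x_{n-1}),\\
(I-\tau\gamma R_{i-1,n}J(x_n))\,\tilde v_{i,n}&=\big(1-\tau\gamma\,v_{i,n-1}^\top J(x_n)v_{i,n-1}\big)v_{i,n-1},\qquad 1\le i\le k.
\end{aligned}\tag{2.2}
$$
After the $i$-th direction solve, $v_{i,n}$ is obtained by Gram–Schmidt orthonormalization of $\tilde v_{i,n}$ against $v_{1,n},\dots,v_{i-1,n}$.

In the **truncated scheme**, system $i$ receives $m_{i,n}\ge1$ GMRES iterations at step $n$, where $i=0$ denotes the position system. Each system is started from its own previous solution, $x_{n-1}$ or $\tilde v_{i,n-1}$, with $\tilde v_{i,0}=v_{i,0}$. The counts $m_{i,n}$ are arbitrary and may be chosen adaptively. Exact solves correspond to $m_{i,n}=N$.

For a matrix $G$ and an initial residual $r$, the *GMRES correction* $d$ after $m$ iterations minimizes $\|r-Gd\|$ over $\mathcal K_m=\operatorname{span}\{r,Gr,\dots,G^{m-1}r\}$. We write
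$$
s=r-Gd,\qquad q=\|s\|/\|r\|,
$$
with $d=0$ and $q=0$ if $r=0$. Since $Gd$ is the orthogonal projection of $r$ onto $\mathcal U:=G\mathcal K_m$,
$$
\|Gd\|^2=(1-q^2)\|r\|^2,\qquad \|Gd\|\ge r^\top u/\|u\|\quad\text{for }0\ne u\in\mathcal U. \tag{2.3}
$$

### 2.2. Auxiliary estimates

In this subsection $G$ is any real matrix satisfying
$$
w^\top Gw\ge\alpha\|w\|^2\ \text{ for all }w,\qquad \tfrac12\|G-G^\top\|\le\omega, \tag{2.4}
$$
with $\alpha>0$. Put $\Gamma=1+\omega/\alpha$. Splitting $G$ into its symmetric and skew parts gives
$$
|w^\top Gw'|\le\Gamma\,(w^\top Gw)^{1/2}(w'^\top Gw')^{1/2}. \tag{2.5}
$$

For symmetric matrices, the first inequality of the next lemma is one of the monotonicity properties of MINRES; see Liu and Roosta [10]. The operator $C$ in the proof is the familiar one whose eigenvalues are the reciprocals of the harmonic Ritz values [11].

**Lemma 1.** *Under (2.4), every GMRES correction satisfies*
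$$
s^\top d\ge0,\qquad \|s\|\,\|d\|\le\Gamma\,r^\top d .
$$

*Proof.* If $s=0$, then $r^\top d=d^\top Gd\ge0$ and both claims hold. Let $s\ne0$. Then $r,Gr,\dots,G^mr$ are linearly independent, since otherwise $\mathcal U=\mathcal K_m\ni r$.

Write $d=\sum_{j=0}^{m-1}\xi_jG^jr$. Let $P$ be the orthogonal projector onto $\mathcal U$, and let $C=PG^{-1}|_{\mathcal U}$. On the basis $Gr,\dots,G^mr$ of $\mathcal U$ we have
$$
C(Gr)=Pr=\sum_{j=0}^{m-1}\xi_jG^{j+1}r,\qquad C(G^jr)=G^{j-1}r\quad(2\le j\le m).
$$
Hence $\operatorname{tr}C=\xi_0$. For $u=Gw\in\mathcal U$ we have $u^\top Cu=w^\top Gw$. Thus the symmetric part of $C$ is positive definite, and its norm is at most its trace. It follows that
$$
\xi_0>0,\qquad w^\top Gw\le\xi_0\|Gw\|^2\quad\text{for }w\in\mathcal K_m. \tag{2.6}
$$

Since $d-\xi_0r\in\mathcal U$, we have $(I-P)d=\xi_0s$. Therefore
$$
s^\top d=\xi_0\|s\|^2>0,\qquad r^\top d=d^\top Gd+\xi_0\|s\|^2 .
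$$
For a unit vector $u=Gw\in\mathcal U$, (2.5) and (2.6) give $(d^\top u)^2\le\Gamma^2\xi_0\,d^\top Gd$. Consequently,
$$
\|d\|^2=\|Pd\|^2+\xi_0^2\|s\|^2\le\Gamma^2\xi_0\,r^\top d .
$$
Multiplying by $\|s\|^2\le r^\top d/\xi_0$ proves the second inequality. ∎

We next bound the residual reduction. Let $\Lambda_G$ be an upper bound for the symmetric part of $G$. Iterating the classical one-step estimates [12, 13] gives a gain of order at most $m\alpha/\Lambda_G$. The usual Chebyshev bounds for nonnormal matrices have a prefactor larger than one, so they give no information for small $m$. The next lemma obtains the order $m^2\alpha/\Lambda_G$ without a prefactor.

**Lemma 2.** *Suppose that (2.4) holds and $w^\top Gw\le\Lambda_G\|w\|^2$ for all $w$. Then after $m$ iterations*
$$
1-q^2\ge\frac1{222\,\Gamma^3}\min\Big\{1,\frac{m^2\alpha}{\Lambda_G}\Big\}.
$$

*Proof.* We may assume $r\neq0$ and, by scaling, $\alpha=1$. From (2.5) we get $\|Gr\|^2\le\Gamma^2\Lambda_G\,r^\top Gr$. Taking $u=Gr$ in (2.3) gives $1-q^2\ge1/(\Gamma^2\Lambda_G)$. This proves the lemma if $m\le2$ or $\Lambda_G<9\Gamma$.

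In the remaining case set
$$
l=\min\{m,\lfloor(\Lambda_G/\Gamma)^{1/2}\rfloor\}\ge3,\qquad \sigma=\frac{5\Lambda_G}{l^2-5},\qquad t(z)=1-\frac{2(z+\sigma)}{\Lambda_G+\sigma}.
$$
Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and define
$$
f(z)=\frac z{z+\sigma}+\frac1{10}\Big(\frac z{z+\sigma}\Big)^2\big(1-T_l(t(z))\big).
$$
Since $T_l(1)=1$ and $T_l'(1)=l^2$, the pole at $-\sigma$ is at most simple, with residue $-\sigma+l^2\sigma^2/(5(\Lambda_G+\sigma))=0$. Thus $f$ is a polynomial of degree at most $l$ with $f(0)=0$, and $u:=f(G)r\in\mathcal U$.

Write $t(G)=X+W$ with $X$ symmetric and $W$ skew. Then $\|X\|\le1$ and $\|W\|\le2\Gamma/\Lambda_G$. The three-term recurrence gives, for $j\ge1$,
$$
T_j(X+W)=T_j(X)+U_{j-1}(X)W+2\sum_{i=1}^{j-1}U_{j-1-i}(X)\,W\,T_i(X+W).
$$
We have $\|T_j(X)\|\le T_j(1)$ and $\|U_j(X)\|\le U_j(1)$. Comparing inductively with the same identity for the scalars $1$ and $\|W\|$, we obtain
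$$
\|T_l(t(G))\|\le T_l(1+\|W\|)\le\cosh\big(2l\sqrt{\Gamma/\Lambda_G}\big)\le\cosh2<4 .
$$
Hence $u=Yr+YZYr$, where $Y=G(\sigma I+G)^{-1}$ and $\|Z\|\le\frac12$.

Let $\chi=r^\top Yr$ and $y=(\sigma I+G)^{-1}r$. Then $Yr=Gy$ and $r=Yr+\sigma y$, so
$$
\chi=\|Yr\|^2+\sigma y^\top Gy\ge\|Yr\|^2+\sigma\|y\|^2\ge\frac{\|r\|^2}{1+\sigma},
$$
where the last step is the Cauchy–Schwarz inequality. This computation holds for every $r$, so $\|Y\|\le1$. Applied to $G^\top$, it gives $\chi\ge\|Y^\top r\|^2$.

It follows that $r^\top u\ge\chi/2$ and $\|u\|\le\frac32\sqrt\chi$. By (2.3),
$$
1-q^2\ge\frac1{9(1+\sigma)}\ge\frac{l^2}{111\,\Lambda_G}.
$$
The lemma follows because $l^2\ge\min\{m^2,\Lambda_G/(2\Gamma)\}$. ∎

In the scheme, the residual at the next time step is not $s$. To leading order it is $r-Sd$, for a symmetric matrix $S$ at bounded distance from $G$. The following lemma controls this vector.

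**Lemma 3.** *Let $S\succeq\alpha I$ be symmetric. Suppose that $\|G-S\|\le\omega$ and, for all $w$,*
$$
w^\top Gw\ge\alpha\|w\|^2,\qquad w^\top(2G-S)w\ge\alpha\|w\|^2 .
$$
*Define $|r|_S^2=\|r\|^2+\eta\,r^\top S^{-1}r$, where $\eta=\Gamma(1+2\omega\Gamma+\omega^2/\alpha)$. There is $c_0\in(0,1)$, depending only on $\alpha$ and $\omega$, such that every GMRES correction satisfies*
$$
|r-Sd|_S\le\big(1-c_0(1-q^2)\big)|r|_S-c_0\|d\| .
$$

*Proof.* Let $r\ne0$. Condition (2.4) holds because $S$ is symmetric. Put $K=G-S$ and $D=r^\top d$. By Lemma 1, $D\ge d^\top Gd\ge\alpha\|d\|^2$. Also
$$
d^\top Gd=d^\top(2G-S)d-d^\top Kd\le\Gamma\,d^\top(2G-S)d .
$$
Using $s^\top d\ge0$ and $D=s^\top d+d^\top Gd$, we obtain
$$
r^\top S^{-1}r-(r-Sd)^\top S^{-1}(r-Sd)=2s^\top d+d^\top(2G-S)d\ge D/\Gamma .
$$
Since $r-Sd=s+Kd$, the second inequality of Lemma 1 gives
$$
\|r-Sd\|^2\le\|r\|^2-\|Gd\|^2+(2\omega\Gamma+\omega^2/\alpha)D .
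$$
By the choice of $\eta$, these two estimates combine to
$$
|r|_S^2-|r-Sd|_S^2\ge\|Gd\|^2+D. \tag{2.7}
$$

Lemma 1 also yields
$$
\|r\|\,\|d\|\le\|s\|\,\|d\|+\|Gd\|\,\|d\|\le\Gamma D+\|Gd\|^2/\alpha .
$$
By this and (2.3), the right-hand side of (2.7) is at least $c'\|r\|\big((1-q^2)\|r\|+\|d\|\big)$, with $c'=c'(\alpha,\omega)>0$. Divide (2.7) by $|r|_S+|r-Sd|_S\le2|r|_S$ and use $\|r\|\le|r|_S\le(1+\eta/\alpha)^{1/2}\|r\|$ to conclude. ∎

## 3. Estimate of the residuals

We describe the scheme by the state $z=(z_0,z_1,\dots,z_k)=(x,\tilde v_1,\dots,\tilde v_k)$. Let $v_j(z)$ be the Gram–Schmidt vectors of $z_1,\dots,z_k$, and let $R_i(z)$ be the associated reflections. Set
$$
z^*=(x_*,u_1,\dots,u_k),\qquad \|z\|_{\mathcal L}=\sum_{i=0}^k\|z_i\|_{\mathcal L},\qquad \mathcal B_\varepsilon=\{z:\|z-z^*\|_{\mathcal L}\le\varepsilon\}.
$$
For an old state $z$ and a new state $z'$, the matrices and initial residuals in (2.2) are
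$$
\begin{aligned}
G_0&=I-\tau\beta R_k(z)\mathcal L,& r_0&=\tau\beta R_k(z)F(z_0),\\
G_i&=I-\tau\gamma R_{i-1}(z')J(z_0'),\quad& r_i&=\big(1-\tau\gamma\,v_i(z)^\top J(z_0')v_i(z)\big)v_i(z)-G_iz_i .
\end{aligned}
$$
Of the new state, $G_i$ and $r_i=r_i(z,z')$ involve only $z_0',\dots,z_{i-1}'$. The truncated scheme sets $z_i'=z_i+d_i$, where $d_i$ is a GMRES correction for $(G_i,r_i)$.

Define $\phi_i(z)=r_i(z,z)$, so that $\phi_i(z^*)=0$. Let $G_i^*$ and $R_i^*$ be the values at $z=z'=z^*$. With $\Pi_i=I-\sum_{j\le i}u_ju_j^\top$, put
$$
S_0=\tau\beta R_k^*\mathcal H=\tau\beta|\mathcal H|,\qquad S_i=G_i^*-(1+\tau\gamma\lambda_i)\Pi_i\quad(1\le i\le k).
$$

**Lemma 4.** *Under Assumption A and (2.1), each $S_i$ is symmetric, $S_i\succeq\min\{\theta,\tau\beta\mu,\tau\gamma\mu\}I$, and $\|G_i^*-S_i\|\le Q$. Moreover, for all $w$,*
$$
w^\top G_i^*w\ge\theta\|w\|^2,\qquad w^\top(2G_i^*-S_i)w\ge\theta\|w\|^2,\qquad c\|w\|_{\mathcal L}\le\|S_iw\|\le Q\|w\|_{\mathcal L}.
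$$

*Proof.* We have $S_0\succeq\tau\beta\mu I$ and $G_0^*-S_0=I-\tau\beta R_k^*B$. Write $w=w_++w_-$ with $w_+=\Pi_kw$. For every symmetric $X$,
$$
w^\top R_k^*Xw=w_+^\top Xw_+-w_-^\top Xw_- .
$$
From $A=\mathcal H-B$ and Assumption A we get
$$
w_+^\top Aw_+\ge-\min\{a_-,b_+\}\|w_+\|^2,\qquad w_-^\top Aw_-\le b_-\|w_-\|^2 .
$$
Applying these relations to $G_0^*=I+\tau\beta R_k^*A$ and $2G_0^*-S_0=2I+\tau\beta R_k^*(A-B)$ gives
$$
\begin{aligned}
w^\top G_0^*w&\ge(1-\tau\beta\min\{a_-,b_+\})\|w_+\|^2+(1-\tau\beta b_-)\|w_-\|^2,\\
w^\top(2G_0^*-S_0)w&\ge\big(2-\tau\beta(b_++\min\{a_-,b_+\})\big)\|w_+\|^2+2(1-\tau\beta b_-)\|w_-\|^2 .
\end{aligned}
$$
Both right-hand sides are at least $\theta\|w\|^2$.

For $i\ge1$, the matrices $G_i^*$ and $S_i$ are diagonal in the basis $\{u_j\}$. The eigenvalues of $G_i^*$ are $1-\tau\gamma\lambda_j$ for $j<i$ and $1+\tau\gamma\lambda_j$ for $j\ge i$, and all are at least $\theta$. Those of $S_i$ are the same for $j\le i$ and equal $\tau\gamma(\lambda_j-\lambda_i)\ge\tau\gamma\mu$ for $j>i$. Also $0\preceq G_i^*-S_i\preceq I$, so $2G_i^*-S_i\succeq\theta I$.

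Finally, $|\lambda_j|\le a_-+b_-$ for $j\le k$. Hence $S_0-\tau\beta A$ and $S_i-\tau\gamma A$ have norm at most $Q$. Together with $S_i\succeq cI$, this gives the norm equivalence. ∎

The next lemma treats the nonlinear terms and the coupling. Its essential feature is that the increments enter only through their Euclidean norms, which Lemma 3 controls.

**Lemma 5.** *Under Assumption A and (2.1), there is $\varepsilon_0>0$, depending on the same quantities as $Q$, with the following property. For $\varepsilon\le\varepsilon_0$, arbitrary $z,z'\in\mathcal B_\varepsilon$, $d=z'-z$ and $0\le i\le k$,*
$$
\|G_i-G_i^*\|\le Q\varepsilon, \tag{3.1}
$$
$$
\|r_i-\phi_i(z)\|\le Q\sum_{j<i}\|d_j\|, \tag{3.2}
$$
$$
\|\phi_i(z')-(r_i-S_id_i)\|\le Q\sum_{j<i}\|d_j\|+Q\varepsilon\sum_{j=0}^k\|d_j\|, \tag{3.3}
$$
$$
c\|z-z^*\|_{\mathcal L}\le\sum_{j=0}^k\|\phi_j(z)\|\le Q\|z-z^*\|_{\mathcal L}. \tag{3.4}
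$$

*Proof.* For $j\le k$ we have $\|u_j\|_{\mathcal L}\le1+|\lambda_j|+\|B\|\le Q$. Near $z^*$, the vector $v_j(z)$ is a linear combination of $z_1,\dots,z_j$. Its coefficients are smooth functions of the Gram matrix and differ from those of $z_j$ itself by $O(\varepsilon)$. Therefore
$$
\|v_j(z)-u_j\|_{\mathcal L}\le Q\varepsilon, \tag{3.5}
$$
and the derivatives of $v_j$ are bounded by $Q$ in Euclidean norms.

The derivative $\partial v_i/\partial z_i$ equals $I-\sum_{j\le i}v_jv_j^\top$ divided by the Gram–Schmidt normalizing factor. It is thus $\Pi_i+O(\varepsilon)$. Integrating along the segment from $z$ to $z'$ gives
$$
v_i(z')-v_i(z)=\Pi_id_i+O\Big(\varepsilon\|d_i\|+\sum_{1\le j<i}\|d_j\|\Big). \tag{3.6}
$$

Let $\|x-x_*\|_{\mathcal L}\le\varepsilon$. Assumption A gives $\|J(x)+\mathcal H\|\le M\varepsilon$ and $\|\mathcal Hw\|\le Q\|w\|_{\mathcal L}$. By (3.5), for $1\le j\le k$,
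$$
\|F(x)\|+\|J(x)v_j(z)+\lambda_ju_j\|+\|J(x)z_j+\lambda_ju_j\|\le Q\varepsilon. \tag{3.7}
$$
For symmetric $X$ we have $v_jv_j^\top X=v_j(Xv_j)^\top$. Hence (3.5) and (3.7) imply
$$
\|R_i(z)J(x)+R_i^*\mathcal H\|+\|(R_k(z)-R_k^*)\mathcal L\|\le Q\varepsilon. \tag{3.8}
$$
The same bounds hold at $z'$, and (3.1) follows.

For $i=0$, (3.2) is trivial. For $i\ge1$, abbreviate $J=J(z_0)$, $R=R_{i-1}(z)$ and $v=v_i(z)$, and use primes for the values at $z'$. Then
$$
r_i-\phi_i(z)=\tau\gamma\big[-(v^\top(J'-J)v)\,v+R'(J'-J)z_i+(R'-R)Jz_i\big].
$$
The first two terms are $O(\|d_0\|)$ by Assumption A(iii), since $v$ and $z_i$ have bounded graph norms. The third is $O(\sum_{1\le j<i}\|d_j\|)$ by (3.6) and (3.7). This proves (3.2).

For $i=0$, (3.3) follows by applying (3.6)–(3.8) to
$$
\phi_0(z')-r_0=\tau\beta\big(R_k(z')-R_k(z)\big)F(z_0')+\tau\beta\int_0^1R_k(z)J(z_0+td_0)\,d_0\,dt .
$$
For $i\ge1$, put $\nu=1-\tau\gamma\,v^\top J'v$ and $\nu'=1-\tau\gamma\,v'^\top J'v'$. Then
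$$
\phi_i(z')-r_i=\nu'(v'-v)+(\nu'-\nu)v-G_id_i .
$$
By (3.5) and (3.7), $\nu'=1+\tau\gamma\lambda_i+O(\varepsilon)$. Since $v$ and $v'$ are unit vectors,
$$
\nu'-\nu=-\tau\gamma\,(v'-v)^\top(J'+\lambda_iI)(v'+v)=O(\varepsilon\|v'-v\|).
$$
Inserting (3.1) and (3.6), we find the leading term $(1+\tau\gamma\lambda_i)\Pi_id_i-G_i^*d_i=-S_id_i$, with the remainder stated in (3.3).

Finally, apply (3.2) and (3.3) with old state $z^*$ and new state $z$. With $e=z-z^*$, they give
$$
\|\phi_i(z)+S_ie_i\|\le Q\sum_{j<i}\|e_j\|+Q\varepsilon\sum_{j=0}^k\|e_j\| .
$$
The upper bound in (3.4) now follows from Lemma 4. Induction on $i$ also gives $\|e_i\|_{\mathcal L}\le Q\sum_{j\le i}\|\phi_j(z)\|+Q\varepsilon\|e\|_{\mathcal L}$. Summing over $i$ and taking $\varepsilon_0$ small proves the lower bound. ∎

## 4. Convergence estimates

Define the error
$$
\mathcal E_n=\|x_n-x_*\|_{\mathcal L}+\sum_{i=1}^k\|v_{i,n}-u_i\|_{\mathcal L},
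$$
and let $q_n$ be the largest relative residual $q$ among the $k+1$ solves of step $n$.

**Theorem 6.** *Suppose that Assumption A and (2.1) hold. There are $\varepsilon_*,Q>0$ and $c\in(0,1)$, independent of $N$, $\Lambda$ and the iteration counts, with the following property. If $\mathcal E_0\le\varepsilon_*$, then the truncated scheme is well defined for arbitrary counts $m_{i,n}\ge1$, and*
$$
\mathcal E_n\le Q\,\mathcal E_0\prod_{l=1}^n\big(1-c(1-q_l^2)\big). \tag{4.1}
$$
*If all counts are at least $m\ge1$, then*
$$
\mathcal E_n\le Q\,\mathcal E_0\Big(1-c\min\Big\{1,\frac{m^2}{\Lambda}\Big\}\Big)^n. \tag{4.2}
$$

*Proof.* By Lemma 4 and (3.1), we may decrease $\varepsilon_0$ so that the pairs $(G_i,S_i)$ satisfy the hypotheses of Lemma 3 for all $z,z'\in\mathcal B_{\varepsilon_0}$. Here $\alpha=\min\{\theta/2,\tau\beta\mu,\tau\gamma\mu\}$ and $\omega\le Q$ are fixed. The norms $|\cdot|_{S_i}$ therefore do not change during the iteration, and they are uniformly equivalent to $\|\cdot\|$.

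*Step 1: a Lyapunov function.* Suppose that one step of the scheme leads from $z$ to $z'$, with both states in $\mathcal B_\varepsilon$ and $\varepsilon\le\varepsilon_0$. Let $q$ be its largest relative residual. Applying (3.3), Lemma 3 and (3.2) in turn gives
$$
|\phi_i(z')|_{S_i}\le\big(1-c_0(1-q^2)\big)|\phi_i(z)|_{S_i}-c_0\|d_i\|+Q_1\sum_{j<i}\|d_j\|+Q_1\varepsilon\sum_{j=0}^k\|d_j\|, \tag{4.3}
$$
with $Q_1$ independent of $\varepsilon$. Fix
$$
\zeta=\min\Big\{\frac12,\frac{c_0}{4Q_1}\Big\},\qquad \varepsilon=\min\Big\{\varepsilon_0,\frac{c_0\zeta^k}{4Q_1}\Big\},\qquad \Psi(z)=\sum_{i=0}^k\zeta^i|\phi_i(z)|_{S_i}.
$$
Multiply (4.3) by $\zeta^i$ and sum over $i$. The coefficient of $\|d_j\|$ is at most $-c_0\zeta^j+2Q_1\zeta^{j+1}+2Q_1\varepsilon\le0$. Hence
$$
\Psi(z')\le\big(1-c_0(1-q^2)\big)\Psi(z). \tag{4.4}
$$
By (3.4), there is $Q_2\ge1$ such that
$$
Q_2^{-1}\|z-z^*\|_{\mathcal L}\le\Psi(z)\le Q_2\|z-z^*\|_{\mathcal L}\qquad\text{on }\mathcal B_\varepsilon. \tag{4.5}
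$$

*Step 2: one step stays in $\mathcal B_\varepsilon$.* Let $z\in\mathcal B_{\varepsilon_1}$, with $\varepsilon_1\le\varepsilon$ to be chosen. Suppose that $d_0,\dots,d_{i-1}$ have been computed and have graph norms $O(\varepsilon_1)$. For small $\varepsilon_1$, the state $(z_0',\dots,z_{i-1}',z_i,\dots,z_k)$ lies in $\mathcal B_\varepsilon$, and it determines $G_i$ and $r_i$.

Lemma 5 applied to this state shows that $G_i$ satisfies the hypotheses of Lemma 3 and that $\|r_i\|\le Q\varepsilon_1$. Since $\|G_id_i\|\le\|r_i\|$, we obtain
$$
\|d_i\|\le\|r_i\|/\alpha,\qquad \|S_id_i\|\le\Gamma\|r_i\| .
$$
Thus $\|d_i\|_{\mathcal L}=O(\varepsilon_1)$ by Lemma 4. After $k+1$ such stages we conclude that, for a sufficiently small constant $\varepsilon_1$, every step from $\mathcal B_{\varepsilon_1}$ is well defined and ends in $\mathcal B_\varepsilon$.

*Step 3: induction in time.* Put $\varepsilon_*=\varepsilon_1/Q_2^2$, and let $z^n$ be the state after $n$ steps. Note that $\|z^0-z^*\|_{\mathcal L}=\mathcal E_0$. If $z^0,\dots,z^{n-1}\in\mathcal B_{\varepsilon_1}$, then $z^n\in\mathcal B_\varepsilon$ by Step 2. Now (4.4) and (4.5) give
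$$
\|z^n-z^*\|_{\mathcal L}\le Q_2^2\,\mathcal E_0\prod_{l=1}^n\big(1-c_0(1-q_l^2)\big)\le\varepsilon_1 .
$$
This closes the induction, and (4.1) follows from (3.5).

Finally, $\|G_i\|\le Q\Lambda$. Lemma 2 therefore gives $1-q_l^2\ge c\min\{1,m^2/\Lambda\}$, which proves (4.2). ∎

**Corollary 7.** *Under the hypotheses of Theorem 6, let $0<\delta\le\frac12$. With $m$ iterations per system, $\mathcal E_n\le\delta\mathcal E_0$ is reached after at most*
$$
Q\,(m+\Lambda/m)\log(1/\delta)
$$
*evaluations of $\mathcal N$ and products with $\mathcal L$ or $J$. At most $Q\sqrt\Lambda\,\log(1/\delta)$ are needed if $m=\lceil\sqrt\Lambda\rceil$, or if each solve is stopped as soon as its initial residual has been halved.*

*Proof.* A step uses one evaluation of $\mathcal N$ and at most $(k+1)(m+2)$ products. By (4.2), $Q\max\{1,\Lambda/m^2\}\log(1/\delta)$ steps suffice. This proves the bounds for fixed $m$.

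By Lemma 2, each cycle of GMRES restarted after $\lceil\sqrt\Lambda\rceil$ iterations reduces the residual by a fixed factor. Unrestarted GMRES does at least as well, so it halves the residual within $Q\sqrt\Lambda$ iterations. Now apply (4.1) with $q_l\le\frac12$. ∎

**Remark 2.** Reduction of the residual alone does not imply convergence under (2.1). Consider a stable scalar mode with $A=0$ and $\tau\beta B=\frac32$, so that $G=1$ and $S=\frac32$. The correction $d=\frac32r$ halves the residual, yet $r-Sd=-\frac54r$. It violates the sign property in Lemma 1.

## 5. Exact rate for quadratic energies

Let $E(x)=\frac12x^\top\mathcal Hx$, where $\mathcal H$ has index $k$ and $\mu\le|\lambda_j|\le L$, with $0<\mu<L$. Take $\mathcal L=-\mathcal H$, $\mathcal N=0$ and $v_{i,0}=u_i$. The direction residuals vanish, so the directions do not move. The position system becomes
$$
Gx_n=x_{n-1},\qquad G=I+S,\qquad S=\tau\beta|\mathcal H| .
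$$
This is backward Euler for a positive definite linear system. Define
$$
\rho_I=\frac1{1+\tau\beta\mu},\qquad \rho_C=\frac1{T_m\big(\frac{L+\mu}{L-\mu}\big)},\qquad \rho=\max\{\rho_I,\rho_C\}<1 .
$$
Here $\rho_I$ is the worst-case factor for exact solves. The number $\rho_C$ is the optimal factor for a fixed polynomial method of degree $m$ that knows $\mu$ and $L$.

**Theorem 8.** *In this setting let $\tau>0$ be arbitrary, and let every position solve use at least $m\ge1$ iterations. For every $x_0$ and every $\varrho\ge\rho$ with $\varrho^2>\rho_I\rho_C$,*
$$
\|Gx_n\|\le\Big(\frac{\varrho^2+\rho_I\rho_C}{\varrho^2-\rho_I\rho_C}\Big)^{1/2}\varrho^{\,n}\,\|Gx_0\| . \tag{5.1}
$$
*In particular, $\limsup_{n\to\infty}\|x_n\|^{1/n}\le\rho$.*

*Conversely, if $N\ge k+m+1$, there are such an $\mathcal H$ and an $x_0\ne0$ for which exactly $m$ iterations per step give $\|x_n\|=\rho^n\|x_0\|$ for all $n$.*

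*Proof.* Let $p$ be the Chebyshev polynomial of degree $m$ for the interval $[\tau\beta\mu,\tau\beta L]$, normalized by $p(0)=1$. Then $|p|\le\rho_C$ on this interval.

Consider a step from $x$ to $x'$. The initial residual is $-Sx$, so both $x'-x$ and $p(S)x-x$ lie in the Krylov space. The optimality of GMRES gives $Gx'-x\perp G(x'-p(S)x)$.

Let $s_j$ be the eigenvalues of $S$, and let $y_j,y_j'$ be the coordinates of $Gx,Gx'$ in an orthonormal eigenbasis. With $g_j=1/(1+s_j)$ and $p_j=p(s_j)$, the orthogonality reads
$$
\sum_j(y_j'-g_jy_j)(y_j'-p_jy_j)=0. \tag{5.2}
$$
Dropping the index $j$, we have the identity
$$
\begin{aligned}
&2\varrho^2(y'-gy)(y'-py)-(\varrho^2-gp)(y'^2-\varrho^2y^2)\\
&\qquad=\tfrac12(\varrho+g)(\varrho+p)(y'-\varrho y)^2+\tfrac12(\varrho-g)(\varrho-p)(y'+\varrho y)^2 .
\end{aligned}
$$
The right-hand side is nonnegative because $|g_j|,|p_j|\le\varrho$. Summing over $j$ and using (5.2), we obtain
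$$
\sum_j(\varrho^2-g_jp_j)\,y_j'^2\le\varrho^2\sum_j(\varrho^2-g_jp_j)\,y_j^2 .
$$
The weights are the same at every step and lie between $\varrho^2-\rho_I\rho_C$ and $\varrho^2+\rho_I\rho_C$. This proves (5.1). Letting $\varrho\downarrow\rho$ gives the bound on the upper limit.

For the converse, choose any $k$ negative eigenvalues in $[-L,-\mu]$ and take $x_0$ in the positive spectral subspace. If $\rho_I\ge\rho_C$, let $x_0$ be an eigenvector for the eigenvalue $\mu$. Then GMRES is exact, and $x_n=\rho_I^nx_0$.

If $\rho_C>\rho_I$, we adapt the classical construction of worst-case Krylov data [14]. Let $s_0<\dots<s_m$ be the extremal points of $p$ on $[\tau\beta\mu,\tau\beta L]$, so that $p_j=(-1)^j\rho_C$. Give $\mathcal H$ the eigenvalues $s_j/(\tau\beta)$. Since $0<g_j\le\rho_I<\rho_C$, the sign of $p_j-g_j$ is $(-1)^j$. Choose $x_0$ so that $Gx_0$ has coordinates $y_0,\dots,y_m$ with
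$$
y_j^2=\Big(s_j\,|p_j-g_j|\prod_{l\ne j}|s_j-s_l|\Big)^{-1},
$$
and all other coordinates zero. For every polynomial $f$ of degree less than $m$,
$$
\sum_{j=0}^m(p_j-g_j)\,s_jf(s_j)\,y_j^2=\sum_{j=0}^m\frac{(-1)^jf(s_j)}{\prod_{l\ne j}|s_j-s_l|}=0,
$$
since the last sum is, up to sign, an $m$-th divided difference of $f$.

These are exactly the optimality conditions for $x_1=p(S)x_0$ to be the GMRES iterate. The step multiplies every $y_j^2$ by $\rho_C^2$, so the same conditions hold at the next step. By induction $x_n=p(S)^nx_0$, and $\|x_n\|=\rho_C^n\|x_0\|$. ∎

**Remark 3.** We have $1+2m^2t\le T_m(1+2t)\le e^{2m^2t}$ for $t\ge0$. With $t=\mu/(L-\mu)$, the lower bound shows that $\rho=\rho_I$ as soon as
$$
m\ge\sqrt{\tau/\tau_{\rm EX}},\qquad \tau_{\rm EX}:=\frac2{\beta L}, \tag{5.3}
$$
where $\tau_{\rm EX}$ is the stability limit of the explicit position update. Further iterations do not improve the worst-case rate.

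The upper bound gives $\rho\ge\max\{\rho_I,\,1-2m^2\mu/(L-\mu)\}$. Fix negative eigenvalues and a step size satisfying Assumption A(ii) and $\tau\gamma|\lambda_1|<1$, and let $L\to\infty$. The examples of Theorem 8 then satisfy Assumption A and (2.1) with fixed constants, and $x_0$ may be scaled to be arbitrarily small. Hence the order $\min\{1,m^2/\Lambda\}$ in (4.2) cannot be improved.

## 6. Examples

### 6.1. Sharpness of the step size condition

Take a quadratic energy with diagonal $A$ and $B$ and exact directions. Let the error lie in one coordinate, where the entries are $a$ and $b$, and put $\varsigma=\operatorname{sign}(a+b)$. One GMRES iteration then solves the position system exactly, so for every iteration count
$$
x_n=\frac{1-\tau\beta\varsigma b}{1+\tau\beta\varsigma a}\,x_{n-1}.
$$

If $\tau\beta b_->1$, take $b=-b_-$ and $a=b_--\nu$ with $\nu>0$ small. The multiplier is $(1-\tau\beta b_-)/(1-\tau\beta b_-+\tau\beta\nu)>1$.

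If $\tau\beta(b_++\min\{a_-,b_+\})>2$, take $b=b_+$ and $a=-\min\{a_-,b_+\}+\nu$ with $\nu>0$ small. The multiplier has modulus larger than one, because
$$
(1-\tau\beta b)^2-(1+\tau\beta a)^2=\tau\beta(a+b)\big(\tau\beta(b-a)-2\big)>0 .
$$

Finally, suppose that $\tau\gamma|\lambda_1|>1$ and $k\ge2$. Take $\lambda_2\in(\lambda_1,-1/(\tau\gamma))$ and rotate the first two directions slightly in their plane. With exact solves, $v_{1,n}$ undergoes inverse iteration with $I+\tau\gamma\mathcal H$. The ratio of its components along $u_2$ and $u_1$ is multiplied at each step by $(1+\tau\gamma\lambda_1)/(1+\tau\gamma\lambda_2)>1$.

Thus none of the three bounds in (2.1) can be enlarged over the class described by Assumption A, even with exact solves.

### 6.2. The Allen–Cahn equation

Let $F(u)=\kappa u_{xx}+u-u^3$ on $[0,1]$, with homogeneous Dirichlet conditions and central differences $\Delta_h$. After rescaling, $\|\cdot\|$ is the discrete $L^2$ norm. Stationary solutions satisfy $|u|\le1$ by the discrete maximum principle. For $\beta=\gamma=1$, the two natural splittings give:

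| $\mathcal L$ | $a_-$ | $b_-$ | $b_+$ | (2.1) holds for |
|---|---|---|---|---|
| $\kappa\Delta_h$ | 0 | 1 | 2 | $\tau<1$ |
| $\kappa\Delta_h+I$ | 1 | 0 | 3 | $\tau<1/2$ |

We have $(J(x)-J(y))w=-3(x+y)(x-y)w$ pointwise, and the discrete Sobolev inequality bounds the maximum norm by a mesh-independent multiple of $\|\cdot\|_{\mathcal L}$. Hence Assumption A(iii) holds uniformly in $h$.

Now consider discrete saddle points that converge uniformly to a nondegenerate index-$k$ solution. Since Sturm–Liouville eigenvalues are simple, Assumption A(ii) holds uniformly for small $h$. Theorem 6 then gives a mesh-independent step size and radius for any iteration counts. Corollary 7 gives $O(h^{-1})$ products per digit of accuracy, whereas the explicit scheme needs a step size of order $h^{2}$.

For comparison, the smallest of the maximal semi-implicit step sizes reported in [1, Section 6.3] is $0.502$. For the steps $0.4$ and $0.012$ used there, (5.3) suggests six iterations. Those experiments have periodic boundary conditions, whose translation symmetry is not covered by Assumption A(ii), so these comparisons are only indicative.

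## 7. Concluding remarks

Near a saddle point satisfying Assumption A, the accuracy of warm-started GMRES solves affects the speed of the semi-implicit scheme, but not the guaranteed range of step sizes or the guaranteed radius. The reason is Lemma 1: stopping GMRES early contributes the nonnegative term $s^\top d$ to the dissipation, and the total dissipation controls the length of the increment. Lemmas 1–3 use no other structure of HiSD, so they are available for other linearly implicit schemes.

Theorem 6 is local, and it does not assert that the truncated scheme follows the continuous pathway. Its constants may depend on $k$ and on the fixed step size. Multiple negative eigenvalues, zero modes caused by symmetry, and dimer approximations of the Hessian products are not treated.
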